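# Sharp Thresholds for Correction of Arbitrary Permutation Errors in Compressed Sensing Based Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantitative group testing, a vector of $p$ infection levels with at most $s$ non-zero entries is estimated from $n$ pooled tests. A technician may record results against the wrong pools. Existing correction methods assume that this is rare. We ask how many such errors a Bernoulli($\theta$) pooling matrix can correct, and find that the answer jumps to all of them at a sharp threshold. Suppose that $p$ is polynomial in $s$ and that the signal has between $s/2$ and $s$ non-zero entries, all distinct. Then the threshold for recovering every signal from the unordered results is
$$n=\frac{2}{\theta(1-\theta)}\cdot\frac{s\log p}{\log s}.$$
Just below it, the largest correctable fraction of misplaced results is $\theta(1-\theta)+o(1)$. For a signal fixed in advance, the threshold is $2s\log p/\log s$. We also find both thresholds when entries may repeat. In particular, for $p=s$ and $\theta=1/2$, the oversampling factor 2 of generic unlabeled sensing becomes 8.

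## I. Introduction

### A. Quantitative Group Testing

In non-adaptive group testing, portions of $p$ samples are mixed into $n$ pools according to a matrix $B\in\{0,1\}^{n\times p}$. A quantitative assay reports the total load of each pool [3]. The noiseless results are therefore $B\beta^*$, where the sparse vector $\beta^*\in\mathbb R^p$ lists the individual loads. A standard design draws the entries of $B$ independently from Bernoulli($\theta$).

### B. Permutation Errors

Banerjee, Srivastava, Saunderson and Rajwade [1] study mistakes made in carrying out this design, for sparse signals with distinct non-zero entries. One of their error models is the **swap** of the results of two pools. After any number of swaps, the recorded vector is $z=\Pi B\beta^*$ for an unknown permutation matrix $\Pi$.

The method of [1] flags suspicious pools, estimates $\beta^*$ from the others, and uses the estimate to repair the flagged rows. It therefore needs a supply of correctly labeled pools. A swap, however, leaves the multiset of results intact. This raises a question: *how many permutation errors can a Bernoulli pooling matrix correct, and are correctly labeled pools needed at all?*

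### C. Existing Results on Permuted Measurements

**Few errors:** Misplaced results can be treated as outliers [2], [4]. The correction guarantee in [1] allows noise and uses an efficient algorithm. It needs of order $s^2\log p$ tests and a bound on the fraction of erroneous pools.

**Arbitrary permutations:** Unnikrishnan, Haghighatshoar and Vetterli [5] showed that $2p$ unlabeled measurements determine every vector in $\mathbb R^p$ when the matrix entries have a continuous distribution. Peng and Tsakiris [6] showed that $2s$ generic measurements determine every $s$-sparse vector. These are the results closest to ours. They do not apply to pooling matrices, and their conclusions fail there: two columns of equal weight already make two 1-sparse signals indistinguishable. The recovery guarantees in [7], [8] also use continuous designs. We know of no earlier identifiability threshold for binary matrices under arbitrary permutations.

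**Discrete matrices with correct labels:** Ferber, Sah, Sawhney and Zhu [9] found the threshold for sparse recovery with random sign matrices. Their setting has no permutations.

### D. Contributions of this paper

We determine, with exact leading constants, the number of unlabeled Bernoulli pools needed to recover all signals (Theorem 1) and to recover a fixed signal (Theorem 2). We deduce that the fraction of correctable errors is discontinuous in $n/s$ (Corollary 1). These results concern identifiability, and we do not give an efficient decoder.

Two of our tools come from elsewhere. Lemma S.2 is a conditional variant of the container theorem of Campos, Mattos, Morris and Morrison [13], which builds on [10]–[12]. The identity (S6) is the one used by Bai and Hsing [15] for the broken sample problem; see [16], [17] for recent work on that problem.

**Notations:** We write $[n]=\{1,\dots,n\}$, and $b_i$ is the $i$th row of $B$. A vector is $s$-sparse if it has at most $s$ non-zero entries. We write $x\sim y$ if $x$ is a rearrangement of $y$. The distance from a real number $x$ to the nearest integer is $\|x\|_{\mathbb T}$. Limits are taken as $s\to\infty$, and w.h.p. means with probability tending to 1. Constants $c>0$ and implied constants may depend on the fixed parameters $\theta,\kappa,\alpha,\epsilon$.

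## II. Correction Without Clean Pools

### A. Problem Setup

Let $B$ have i.i.d. Bernoulli($\theta$) entries, with $\theta\in(0,1)$ fixed. We observe $B$ and
$$z=\Pi B\beta^*,$$
where $\Pi$ is arbitrary and may depend on $B$ and $\beta^*$.

Let $\mathcal S$ be the set of $\beta\in\mathbb R^p$ with $s/2\le\|\beta\|_0\le s$ in which no non-zero value occurs more than $\mu$ times. The case $\mu=1$ is the distinctness assumption of [1]. Larger $\mu$ allows for quantized loads.

**Definition 1.** The matrix $B$ *identifies* $\beta$ if $\beta'=\beta$ is the only $s$-sparse real vector with $B\beta'\sim B\beta$. ∎

### B. Algorithm: Exhaustive Correction

1. Search over supports and permutations for an $s$-sparse $\hat\beta$ with $B\hat\beta\sim z$.
2. Sort both vectors to find $\hat\Pi$ with $\hat\Pi B\hat\beta=z$.
3. Return $\hat\beta$ and the corrected pooling matrix $\hat\Pi B$.

If $B$ identifies $\beta^*$, then $\hat\beta=\beta^*$. The corrected matrix then agrees with $\Pi B$ up to exchanges of pools with equal results. Such exchanges do not change the data, so they are not effective errors in the sense of [1].

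## III. Theoretical Results

We make the following assumptions.

- **A1:** $p\ge s$ and $p=s^{\kappa+o(1)}$ for a fixed $\kappa\ge1$.
- **A2:** $\mu$ is a positive integer and $\mu=s^{\alpha+o(1)}$ for a fixed $\alpha\in[0,1/2)$.

Define
$$\omega=\theta(1-\theta),\qquad \Lambda=\frac{\kappa-\alpha}{1/2-\alpha}=\lim\frac{\log(p/\mu)}{\log(\sqrt s/\mu)}.$$
Note that $\omega\le1/4$ and $\Lambda\ge2\kappa$. Fix $\epsilon\in(0,1)$. All proofs are in the supplementary material.

### A. Recovery of All Signals

**Theorem 1.** Under A1 and A2, the following statements hold.

1. If $n\ge(1+\epsilon)\Lambda s/\omega$, then w.h.p. $B$ identifies every $\beta\in\mathcal S$.
2. If $n\le(1-\epsilon)\Lambda s/\omega$, then w.h.p. there are distinct $\beta,\beta'\in\mathcal S$ such that $B\beta'$ is obtained from $B\beta$ by at most $\omega n+s^{2/3}$ disjoint swaps. Their entries are non-negative integers of size $O((s/\mu)\log^4s)$. If $p>s$, their supports differ. ∎

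**Remarks:**

1. The constant has a simple explanation. About $(p/\mu)^s$ signals have the smallest possible integer loads, and their pooled results spread over about $s^{3/2}/\mu$ values. A result thus coincides with one of $\Theta(s)$ others with probability about $\mu/\sqrt s$, so the choice of signal can pay for $\Lambda s$ coincidences. Exchanging the loads of two subjects alters about $2\omega n$ results, and $\omega n$ coincidences suffice to conceal it.
2. For $p=s$, $\mu=1$ and $\theta=1/2$, the threshold is $8p$, compared with $2p$ in [5]. The density $\theta=1/2$ always gives the lowest threshold.
3. The threshold does not rely on infinite precision. Suppose that the loads are integers and the results carry Gaussian noise of standard deviation at most $1/(4\sqrt{\log n})$. Rounding removes the noise with probability at least $1-2/n$, so both parts apply.

### B. Number of Correctable Errors

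Let $r(B)$ be the largest $r\le n$ such that distinct signals in $\mathcal S$ never give the same $z$ under permutations that each displace at most $r$ results.

**Corollary 1.** Under A1 and A2, w.h.p.
$$r(B)=\begin{cases}(\omega+o(1))\,n&\text{if }(8\kappa-3)s\le n\le(1-\epsilon)\Lambda s/\omega,\\ n&\text{if }n\ge(1+\epsilon)\Lambda s/\omega.\end{cases}$$
∎

**Remarks:**

1. The first range is non-empty for small $\epsilon$, because $\Lambda/\omega\ge8\kappa$.
2. Exchanging two loads alters only $(2\omega+o(1))n$ results. So no decoder withstands more than $(\omega+o(1))n$ arbitrary outliers, however large $n$ is. In the first range, knowing that the errors are swaps does not lift this worst-case limit. In the second range it removes the limit entirely.

### C. Recovery of a Fixed Signal

Let $\beta^\circ\in\mathcal S$ have entries $\lceil j/\mu\rceil$ for $j\le s$ and zeros elsewhere.

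**Theorem 2.** Under A1 and A2, the following statements hold.

1. If $n\ge(1+\epsilon)\Lambda s$, then $\inf_{\beta\in\mathcal S}P(B\text{ identifies }\beta)\to1$.
2. If $n\le(1-\epsilon)\Lambda s$, then $P(B\text{ identifies }\beta^\circ)\to0$.

If instead $1/2<\alpha<1$, the conclusion of (2) holds for every $n\le s^{O(1)}$. ∎

**Remark:** The limit $\mu\approx\sqrt s$ in A2 is therefore the true boundary. Below it, $O(s)$ unlabeled pools suffice. Above it, no polynomial number does.

## IV. Conclusions

A Bernoulli pooling design corrects every permutation of its results once $n$ passes a sharp threshold. The guarantee for all signals costs a factor $1/(\theta(1-\theta))$ more than the guarantee for a fixed signal. Efficient decoding near these thresholds remains open, as does the case where $p$ is superpolynomial in $s$.

# Supplementary Material

## S.I. Arithmetic Structure of Signals

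Throughout, $q$ is a prime in $[s^5,2s^5]$, and $b$ is a row of i.i.d. Bernoulli($\theta$) entries. The class $\mathcal S_q\subseteq\mathbb F_q^p$ is defined like $\mathcal S$. All error terms are uniform in $q$ and in the vectors involved.

For $u,v\in\mathbb F_q^N$ with $N\le p$, let $\mathcal E(v)=\sum_j\|v_j/q\|_{\mathbb T}^2$ and
$$T(v|u)=\{\xi\in\mathbb F_q:\ \mathcal E(\xi v+\xi'u)\le\log^2s\text{ for some }\xi'\in\mathbb F_q\}.$$
Define $a(v|u)$ by $|T(v|u)|=q\,s^{-a(v|u)}$. Write $T(v)=T(v|0)$ and $a(v)=a(v|0)$. Since $0\in T(v|u)$, these exponents take at most $q$ values, all in $[0,6]$.

Set $s_0=s/\log^4s$ and $k=\lfloor\sqrt s/\log^4s\rfloor$. Define $a_0=1/2-o(1)$ by $4s^{a_0}=k$. Let $\psi(a)=\max(a-1/2,0)$ for $a\le2$, and $\psi(a)=a$ for $a>2$.

**Lemma S.1.** For all $x,y\in\mathbb F_q$, we have $P(bu=x,\,bv=y)\le2s^{-a(u)-a(v|u)}$. In particular, $P(bv=y)\le2s^{-a(v)}$.

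*Proof.* For real $x$,
$$|\mathbb Ee^{2\pi ixb_j}|=(1-4\omega\sin^2\pi x)^{1/2}\le e^{-8\omega\|x\|_{\mathbb T}^2},\tag{S1}$$
where $b_j$ is an entry of $b$. Let $T_2$ be the set of pairs $(\xi,\xi')$ with $\mathcal E(\xi v+\xi'u)\le\frac14\log^2s$. By Fourier inversion, the probability is at most $|T_2|/q^2+e^{-2\omega\log^2s}$. The last term is below $q^{-2}$.

Each pair in $T_2$ has $\xi\in T(v|u)$. Two pairs with the same $\xi$ have second coordinates differing by an element of $T(u)$. Hence $|T_2|\le|T(v|u)||T(u)|$. ∎

**Lemma S.2.** Fix $u\in\mathbb F_q^N$ and $a\in[0,6]$.

(a) If $|J|\le2s$, at most $s^{\psi(a)|J|+o(s)}$ vectors $v$ supported in $J$ have $a(v|u)\le a$.

(b) At most $s^{o(s)}$ vectors $v$ have $a(v|u)<a_0$.

(c) If $a(v)\le a$, then fewer than $s_0$ entries of $v$ lie outside some set of size $s^{\psi(a)+o(1)}$. If $a(v)<a_0$, then $\|v\|_0<s_0$.

*Proof.* If $4s^a\ge q$, the bounds involving $\psi(a)$ are trivial. So assume $4s^a<q$ and $a(v|u)\le a$. Put $T=T(v|u)$, and let $T^*$ be the set of $x\in\mathbb F_q$ for which the average of $\cos(2\pi\xi x/q)$ over $\xi\in T$ is at least $1/2$. Parseval's identity gives $|T^*|\le4q/|T|\le4s^a<q$.

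If $x\notin T^*$, at most a fraction $0.9$ of the $\xi\in T$ satisfy $\|\xi x/q\|_{\mathbb T}\le1/8$, since $0.9\cos(\pi/4)-0.1>1/2$. Draw $L=\lceil20\log q\rceil$ independent uniform elements $\xi_l$ of $T$, and let
$$A(\delta)=\{x:\|\xi_lx/q\|_{\mathbb T}\le\delta\text{ for all }l\}.$$
As $q\,0.9^L<1$, some choice gives $A(1/8)\subseteq T^*$. The $k$-fold sumset of $A(1/(8k))$ then lies in $T^*$. The Cauchy–Davenport theorem yields $|A(1/(8k))|\le1+4s^a/k$.

Choose $\xi'_l$ witnessing $\xi_l\in T$, and set
$$V_j=\{x:\|(\xi_lx+\xi_l'u_j)/q\|_{\mathbb T}\le1/(16k)\text{ for all }l\}.$$
Then $V_j-V_j\subseteq A(1/(8k))$, so $|V_j|\le1+4s^a/k\le s^{\psi(a)+o(1)}$. If $a<a_0$, then $|V_j|\le1$. The number of $j$ with $v_j\notin V_j$ is at most $256k^2L\log^2s<s_0$.

Given $u$, there are at most $q^{2L}=s^{o(s)}$ possible sequences $(V_j)$. There are $s^{o(s)}$ choices for the exceptional positions and their values. This proves (a) and (b). When $u=0$, all the $V_j$ coincide and contain 0, which proves (c). ∎

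**Consequences:** A vector in $\mathcal S_q$ still has $s^{1-\alpha-o(1)}$ distinct values after $s_0$ entries are removed. So (c) gives the following bound, of the type in [10], [14]:
$$a(\beta)\ge3/2-\alpha-o(1)\qquad(\beta\in\mathcal S_q).\tag{S2}$$
Since $\binom ps\le s^{(\kappa-1)s+o(s)}$, part (a) gives
$$\#\{s\text{-sparse }v:\ a(v)\le a\}\le s^{\Lambda(a-1)s+o(s)}\quad\text{for }a\ge3/2-\alpha-o(1),\tag{S3}$$
$$\#\{2s\text{-sparse }v:\ a(v)\le a\}\le s^{(4\kappa-2)as+o(s)}\quad\text{for }a\ge a_0.\tag{S4}$$
For (S3) we used $\kappa-1+\psi(a)\le\Lambda(a-1)$. This is an equality at $a=3/2-\alpha$, and it persists up to $a=2$ because $\Lambda\ge1$. For $a>2$ it follows from $\Lambda\ge2\kappa$. For (S4) we used $2(\kappa-1)+2a\le(4\kappa-2)a$ for $a\ge1/2$.

The next lemma transfers real solutions to $\mathbb F_q$.

**Lemma S.3.** Each $\beta\in\mathcal S$ has a list of $s^{O(1)}$ pairs $(q,\bar\beta)$, with $\bar\beta\in\mathcal S_q$, such that the following holds. Suppose $C\beta=C'\beta'$ for binary matrices $C,C'$ and an $s$-sparse real $\beta'$. Then, for some listed pair and some $s$-sparse $\bar\beta'\in\mathbb F_q^p$,
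$$C\bar\beta=C'\bar\beta'\quad\text{and}\quad\|\bar\beta-\bar\beta'\|_0\ge\|\beta-\beta'\|_0.$$

*Proof.* Let $S$ be the support of $\beta$. For any $C,C'$ and any $S'$ with $|S'|\le s$, consider
$$\mathcal W=\{(x,x')\in\mathbb R^S\times\mathbb R^{S'}:Cx=C'x'\}.$$
Its projection to $\mathbb R^S$ is cut out by linear equations whose coefficients are binary minors of order at most $s+1$, hence integers of size $e^{O(s\log s)}$. Let $\mathcal W_0$ be the intersection of all such projections that contain $\beta$. It depends only on $\beta$. By Cramer's rule, we can fix an integer basis $w_0,\dots,w_{d-1}$ of $\mathcal W_0$ with entries of size $e^{O(s^2\log s)}$.

Now take the given $C,C'$, and let $S'$ be the support of $\beta'$. The space $\{(x,x')\in\mathcal W:x\in\mathcal W_0\}$ contains $(\beta,\beta')$ and projects onto $\mathcal W_0$. By Cramer's rule, it has an integer basis consisting of vectors $y_i=(\Delta w_i,w_i')$ for $i<d$ and $y_i=(0,w_i')$ for $i\ge d$. Here $\Delta$ is a non-zero integer, and all entries have size $e^{O(s^2\log s)}$.

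Consider those forms $x_j$, $x_j-x_{j'}$ and $x_j-x'_j$ that are non-zero at $(\beta,\beta')$. There are $O(s^2)$ of them. Along $y(\tau)=\sum_i\tau^iy_i$, each is a non-zero polynomial of degree below $2s$. So some integer $\tau=O(s^3)$ makes all of them non-zero.

The product of their values has size $e^{O(s^4\log s)}$, and thus has $O(s^4)$ prime factors in $[s^5,2s^5]$. That interval contains at least $cs^5/\log s$ primes, so some $q$ divides none of the values. Take $(\bar\beta,\bar\beta')=y(\tau)\bmod q$. The vector $\bar\beta=\Delta\sum_{i<d}\tau^iw_i$ is determined by $q$, $\tau$ and $\Delta\bmod q$, which bounds the length of the list. ∎

**Lemma S.4.** Let $n\ge s$. W.h.p., for all $q$ and all $h\in\mathbb F_q^p$ with $2\le\|h\|_0<s_0$,
$$\|Bh\|_0\ge(2\omega-1/\log s)\,n.$$
If $n\ge(8\kappa-3)s$, the same holds for $2\le\|h\|_0\le2s$.

*Proof.* Fix two coordinates where $h$ is non-zero, and condition on the other bits of $b$. Two bit patterns at Hamming distance one give different values of $bh$. The patterns with $bh=0$ therefore lie within $\{00,11\}$ or within $\{01,10\}$, and so $P(bh\ne0)\ge2\omega$. By Hoeffding's inequality, the bound fails for a given $h$ with probability at most $e^{-2n/\log^2s}$. There are only $e^{O(s/\log^3s)}$ pairs $(q,h)$ with $\|h\|_0<s_0$.

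If $\|h\|_0\ge s_0$, then $a=a(h)\ge a_0$, and $P(\|Bh\|_0\le n/2)\le2^n(2s^{-a})^{n/2}$. By (S4), the expected number of such $h$ with given $q$ and $a$ is at most
$$s^{-a(n/2-(4\kappa-2)s)+o(n)}\le s^{-cn}.$$
Sum over the $s^{O(1)}$ values of $(q,a)$, and use $2\omega\le1/2$. ∎

**Lemma S.5.** Let $s\le n\le s\log^2s$, $\beta\in\mathcal S_q$ and $\beta'\in\mathbb F_q^p$. Put $h=\beta-\beta'$ and $a=\max(a(\beta),a(\beta'))$. Then
$$P(B\beta\sim B\beta',\ \|Bh\|_0=m)\le s^{-m(a-1)/2-(n-m)a(h)+o(n)}.$$

*Proof.* By (S2), $2ns^{-a}\le1$. The rest of the argument is symmetric in $\beta,\beta'$, so assume $a=a(\beta)$. On the event in question, the set $I=\{i:b_ih\ne0\}$ has a permutation $\pi$ with $b_i\beta=b_{\pi(i)}\beta'$, and $\pi$ has no fixed points. In either the increasing or the decreasing order of rows, $\pi(i)$ precedes $i$ for all $i$ in a set $I_1\subseteq I$ of size at least $m/2$.

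Fix the order, $I$ and $I_1$, in at most $2\cdot3^n$ ways, and expose the rows in that order. For $i\in I_1$, the value $b_i\beta$ must be one of at most $n$ known values. This has probability at most $2ns^{-a}$. For $i\notin I$ we need $b_ih=0$, which has probability at most $2s^{-a(h)}$. Multiplying these bounds proves the lemma. ∎

## S.II. Proof of Theoretical Results

For $n\ge s$, w.h.p. $B$ has no zero column. If $B\beta\sim B\beta'$ over the reals, the entries of $B(\beta-\beta')$ sum to zero. On this event, therefore,
$$B\beta\sim B\beta'\text{ and }\beta\ne\beta'\quad\Longrightarrow\quad\|\beta-\beta'\|_0\ge2.\tag{S5}$$

### A. Proof of Theorem 1, Result (1)

By (S5) and Lemma S.3, it suffices to exclude $B\beta\sim B\beta'$ over every $\mathbb F_q$, where $\beta\in\mathcal S_q$, $\beta'$ is $s$-sparse, and $h=\beta-\beta'$ has at least two non-zero entries.

**Case 1: $n\le s\log^2s$.** Since $\omega\le1/4$, we have $n-4\Lambda s\ge cn$, and in particular $n\ge8\kappa s$. By Lemma S.4, we need only consider $m=\|Bh\|_0\ge(2\omega-o(1))n$. For these values, $m-2\Lambda s\ge cn$.

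Group the pairs into $s^{O(1)}$ classes according to $q$, $m$, $a(h)$ and $a=\max(a(\beta),a(\beta'))$. Put $\rho_1=(a-1)/2$, which is at least $c$ by (S2). By (S3), there are at most $s^{2\Lambda\rho_1s+o(s)}$ choices of $\beta$ in a class.

If $a(h)<a_0$, there are $s^{o(s)}$ choices of $h$. By Lemma S.5, the expected number of solutions in the class is at most $s^{-(m-2\Lambda s)\rho_1+o(n)}\le s^{-cn}$.

Otherwise put $\rho=\min(\rho_1,a(h))\ge c$. Given $\beta$, we can count $\beta'$ by (S3) or count $h$ by (S4). Since $4\kappa\le2\Lambda$, the smaller count is at most $s^{2\Lambda\rho s+o(s)}$. By Lemma S.5, the expected number of solutions is at most $s^{x+o(n)}$, where
$$x=2\Lambda s(\rho_1+\rho)-m\rho_1-(n-m)\rho=-(m-2\Lambda s)(\rho_1-\rho)-(n-4\Lambda s)\rho\le-cn.$$
Summing over the classes finishes this case.

**Case 2: $n>s\log^2s$.** Adding unlabeled pools need not preserve identifiability, so this range needs its own argument. There are $e^{O(s\log s)}$ triples $(q,\beta,\beta')$. Fix one.

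We may assume that $a(\beta)$ satisfies the bound in (S2) and that $0\ne\beta_j\ne\beta'_j$ for some $j$. Indeed, if there is no such $j$, then $\beta'$ agrees with $\beta$ on the support of $\beta$. In that case $a(\beta')\ge a(\beta)$, and we exchange the two vectors.

Let $n_0=\lfloor s\log^2s\rfloor$. Expose all entries of $B$ except $b_{1j},\dots,b_{n_0j}$. For $i\le n_0$, put $u_i=b_i\beta-b_{ij}\beta_j$ and $u_i'=b_i\beta'-b_{ij}\beta'_j$. By Lemma S.1, each $u_i$ takes any given value with probability $O(s^{-a(\beta)})=o(1/n_0)$. So the $u_i$ take at least $n_0/2$ distinct values, except with probability $2^{n_0}o(1)^{n_0/2}\le2^{-n_0}$.

The difference of the histograms of $B\beta$ and $B\beta'$ is a known vector plus $\sum_{i\le n_0}b_{ij}f_i$. Here
$$f_i=\delta_{u_i+\beta_j}-\delta_{u_i}-\delta_{u_i'+\beta_j'}+\delta_{u_i'}\in\mathbb R^{\mathbb F_q},$$
and $\delta_x$ is the indicator of $x$. If $f_i$ vanished at both $u_i$ and $u_i+\beta_j$, we would have $u_i=u_i'$ and $\beta_j=\beta'_j$, a contradiction. The supports of the $f_i$ therefore cover at least $n_0/4$ points.

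Each support has at most four points, so at least $n_0/16$ of the $f_i$ are linearly independent. Given the other bits, at most one setting of the corresponding bits makes the histograms equal. Thus
$$P(B\beta\sim B\beta')\le2^{-n_0}+\max(\theta,1-\theta)^{n_0/16},$$
and a union bound completes the proof. ∎

### B. Proof of Theorem 1, Result (2)

Let $N=p-2$. Put $t=s-1$ if $p>s$, and $t=s-2$ if $p=s$. Define
$$K=\lceil\log^4s\rceil,\quad M=\lceil t/\mu\rceil,\quad H=(K+1)M,\quad t_0=t-\lfloor t/K\rfloor.$$
We use the loads
$$g_l=\lceil l/\mu\rceil\quad(l\le t_0),\qquad g_l=\lceil l/\mu\rceil+KM\quad(t_0<l\le t).$$
They lie in $[1,H]$, and no value occurs more than $\mu$ times. The few large loads will make two random placements nearly uncorrelated.

For an injection $\phi:[t]\to[N]$, let $\gamma_\phi\in\mathbb Z^N$ have entry $g_l$ at position $\phi(l)$ and zeros elsewhere.

**Claim.** Let $U,U'$ be independent $m\times N$ Bernoulli($\theta$) matrices. Uniformly in $m\le(1-\epsilon/2)\Lambda s$, w.h.p. some $\phi$ satisfies $U\gamma_\phi\sim U'\gamma_\phi$.

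**From the claim to the theorem:** Split the columns of $B$ into $\lfloor p/2\rfloor$ disjoint pairs. For a pair, let $I$ and $I'$ be the sets of rows where it reads $(1,0)$ and $(0,1)$. Call the pair *balanced* if $|I|=|I'|\le\omega n+s^{2/3}$.

Two columns have equal weight with probability at least $c/\sqrt s$. The size bound fails with probability at most $e^{-cs^{1/3}}$. So the number $Q$ of balanced pairs is binomial with $\mathbb EQ\to\infty$.

Given a balanced pair, apply the claim to the rows $I$ and $I'$ of the other $N$ columns. The expected number of balanced pairs for which it fails is $o(\mathbb EQ)$. By Markov's inequality and the concentration of $Q$, w.h.p. it succeeds for some balanced pair.

Extend the resulting $\gamma_\phi$ by placing $(g,g')$ on that pair to get $\beta$, and $(g',g)$ to get $\beta'$. Here $g=H+1$, while $g'=0$ if $p>s$ and $g'=H+2$ if $p=s$. The claim matches each $i\in I$ to some $i'\in I'$ in which $\gamma_\phi$ contributes the same amount $x$. These two results are $(x+g,x+g')$ under $\beta$ and $(x+g',x+g)$ under $\beta'$. All other results agree. This proves Result (2), given the claim.

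**Setup for the claim:** We use a weighted second moment. The law $f$ of $b\gamma_\phi$ does not depend on $\phi$. We have $\sum_lg_l\le2tM$, and the variance is $\sigma^2=\omega\sum_lg_l^2=\Theta(KsM^2)$.

Let $G$ be the set of integers within $\sigma\sqrt{(\log s)/\omega}$ of the mean. Then $D=|G|=s^{3/2-\alpha+o(1)}$, and $f(G)\ge1-2s^{-2}$ by Hoeffding's inequality.

Let $\phi,\phi'$ be independent uniform injections, and write $\gamma=\gamma_\phi$ and $\gamma'=\gamma_{\phi'}$. Given these, let $F(x,y)=P(b\gamma=x,\,b\gamma'=y)$. Put $\eta=\epsilon/8$. The next two lemmas are proved in Sec. S.III.

**Lemma S.6.** We have $f(x)\ge s^{-O(1)}$ on $G$. Except with probability $\exp(-s^{1-o(1)})$ over $(\phi,\phi')$, we have $F(x,y)=(1+o(1))f(x)f(y)$ uniformly on $G^2$.

**Lemma S.7.** Except with probability $s^{-(\kappa-\alpha-\eta)s+o(s)}$ over $(\phi,\phi')$, we have $F(x,y)\le2s^{-1/2-\eta}f(y)$ on $G^2$.

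**The first two moments:** With $\pi$ ranging over permutations of $[m]$, define
$$Z_\phi=\frac1{m!}\sum_\pi\prod_{i=1}^m\frac{\mathbf 1\{(U\gamma_\phi)_i=(U'\gamma_\phi)_{\pi(i)}\in G\}}{f((U\gamma_\phi)_i)}.$$
Let $Z$ be the average of $Z_\phi$ over $\phi$. Then $\mathbb EZ=f(G)^m=1-o(1)$. The claim follows once we show that $\mathbb EZ^2\le1+o(1)$, since then $Z>0$ w.h.p.

Let $R$ be the $G\times G$ matrix with entries $F(x,y)/\sqrt{f(x)f(y)}$. Its operator norm is at most 1 by Cauchy–Schwarz. So the eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of $R^\top R$ lie in $[0,1]$. For fixed $\phi,\phi'$, only the relative permutation in $Z_\phi Z_{\phi'}$ matters, and
$$\begin{aligned}\mathbb E[Z_\phi Z_{\phi'}]&=\frac1{m!}\sum_\pi\sum_{x,y\in G^m}\prod_iR(x_i,y_i)R(x_i,y_{\pi(i)})\\&=\frac1{m!}\sum_\pi\ \prod_{\text{cycles }C\text{ of }\pi}\operatorname{tr}\big((R^\top R)^{|C|}\big)=[\zeta^m]\prod_{i=1}^D\frac1{1-\zeta\lambda_i}.\end{aligned}\tag{S6}$$
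The last step is the cycle index formula, and $[\zeta^m]$ extracts the coefficient of $\zeta^m$. We bound (S6) for three kinds of pairs.

**Pairs satisfying Lemma S.6:** Here $\sum_i\lambda_i=\sum_{x,y}R(x,y)^2\le1+o(1)$. Testing $R$ on the vector $\sqrt f$ gives $\lambda_1\ge1-o(1)$. Hence (S6) is at most $\prod_{i\ge2}(1-\lambda_i)^{-1}=1+o(1)$.

**Other pairs satisfying Lemma S.7:** Here
$$\sum_i\lambda_i=\sum_{x,y\in G}\frac{F(x,y)}{f(x)}\cdot\frac{F(x,y)}{f(y)}\le2Ds^{-1/2-\eta}\le s^{1-\eta+o(1)}.$$
Evaluating the generating function at $\zeta=1/(1+\delta)$ bounds (S6) by $\exp(\delta m+\sum_i\lambda_i/\delta)$. For $\delta=s^{-\eta/2}$ this is $\exp(s^{1-\eta/2+o(1)})$. These pairs have probability at most $\exp(-s^{1-o(1)})$, so they contribute $o(1)$.

**All remaining pairs:** Since every $\lambda_i\le1$, (S6) is at most
$$\binom{m+D-1}{m}\le s^{(1/2-\alpha)(1-\epsilon/2)\Lambda s+o(s)}=s^{(1-\epsilon/2)(\kappa-\alpha)s+o(s)}.$$
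By Lemma S.7 and $\kappa-\alpha>1/2$, these pairs contribute at most $s^{-\epsilon s/8+o(s)}$. This proves the claim. ∎

### C. Proof of Corollary 1

The second case is Theorem 1(1). In the first case, take the $m\le\omega n+s^{2/3}$ swaps from Theorem 1(2). Apply $\lceil m/2\rceil$ of them to $B\beta$ and the rest to $B\beta'$. The two outcomes are equal, and each has at most $m+1$ displaced results. So $r(B)\le m$.

Conversely, suppose that distinct $\beta,\beta'\in\mathcal S$ give the same $z$ with at most $r$ displaced results each. Then $b_i\beta=b_i\beta'$ for at least $n-2r$ rows. Apply Lemma S.3 with $C=C'$ consisting of these rows. By (S5) and Lemma S.4, we get $2r\ge(2\omega-o(1))n$. ∎

### D. Proof of Theorem 2

**Proof of Result (1):** For $n>s\log^2s$, use Theorem 1. Otherwise, the list in Lemma S.3 has polynomial length and does not depend on $B$. We may therefore fix $q$ and $\beta\in\mathcal S_q$, provided that we bound the expected number of competitors by $s^{-cn}$ on the event of Lemma S.4. By (S5), a competitor is an $s$-sparse $\beta'$ with $B\beta'\sim B\beta$ and $\|h\|_0\ge2$, where $h=\beta-\beta'$.

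There are $s^{o(s)}$ candidates with $\|h\|_0<s_0$. Lemmas S.4 and S.5 give the required bound for these. For the others $a(h)\ge a_0$. Put $a=\max(a(\beta),a(\beta'))$, $a'=a(\beta'|\beta)$ and
$$\rho=\min\Big\{a-1,\ a(h),\ \frac{a(\beta)+a'-1}2\Big\}.$$
By (S2), $\rho\ge c$.

*Probability for one candidate.* Fix a permutation $\pi$, and consider the equations $b_i\beta=b_{\pi(i)}\beta'$ along one cycle of length $\ell\ge2$. Expose its rows in cyclic order. The first row is free. Each of the next $\ell-2$ rows has one prescribed value, either $b_i\beta$ or $b_i\beta'$ according to the direction we choose. The last row has both values prescribed. By Lemma S.1, the equations hold with probability at most
$$(2s^{-a})^{\ell-2}\cdot2s^{-a(\beta)-a'}\le2^\ell s^{-(\ell-1)-\ell\rho}.$$
The final bound also holds for $\ell=1$, where the equation is $b_ih=0$. Different cycles are independent, and at most $2^nn^{n-j}$ permutations have $j$ cycles. Since $n\le s\log^2s$, we obtain $P(B\beta\sim B\beta')\le s^{-\rho n+o(n)}$.

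*Number of candidates.* At most $s^{\Lambda\rho s+o(s)}$ candidates have a given value of $\rho$. There are three cases.

- If $\rho=a-1$, this is (S3).
- If $\rho=a(h)$, choose the support of $\beta'$ and count $h$ by Lemma S.2(a). The count is at most $s^{(\kappa-1+2\rho)s+o(s)}$. Since $\rho\ge a_0$, we have $\kappa-1+2\rho\le2\kappa\rho+o(1)\le\Lambda\rho+o(1)$.
- Otherwise $\rho$ determines $a'$. If $a'<a_0$, use Lemma S.2(b). If $a'\ge a_0$, Lemma S.2(a) with $u=\beta$ gives at most $s^{(\kappa-1+a')s+o(s)}$ candidates. This suffices because, by (S2) and $\Lambda\ge2\kappa$,
$$\Lambda\rho+o(1)\ge\kappa a'+\frac{\kappa-\alpha}2=(\kappa-1+a')+(\kappa-1)\Big(a'-\frac12\Big)+\frac{1-\alpha}2.$$

Each of the $s^{O(1)}$ values of $\rho$ thus contributes at most $s^{-\rho(n-\Lambda s)+o(n)}\le s^{-cn}$.

**Proof of Result (2) and the last assertion:** Let $\Gamma$ be the set of rearrangements of $\beta^\circ$. Then $|\Gamma|\ge(p/(e\mu))^s=s^{(\kappa-\alpha)s+o(s)}$. By Hoeffding's inequality, there is one interval of $D'=s^{3/2-\alpha+o(1)}$ integers that w.h.p. contains all $n$ results of any given member of $\Gamma$.

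For every $B$, at most $\binom{n+D'-1}{n}$ members of $\Gamma$ are identified and have all their results in this interval. By symmetry of the columns,
$$P(B\text{ identifies }\beta^\circ)\le\binom{n+D'-1}{n}\Big/|\Gamma|+o(1).$$
In Result (2), the binomial coefficient is at most $s^{(1-\epsilon)(\kappa-\alpha)s+o(s)}$. If $1/2<\alpha<1$ and $n\le s^{O(1)}$, it is at most $(n+1)^{D'}=e^{o(s)}$. In both cases the probability tends to 0. ∎

## S.III. Proofs of the Remaining Lemmas

### A. Proof of Lemma S.6

**Concentration:** For numbers $c_{lj}\in[0,1]$, the sum $\sum_lc_{l,\phi(l)}$ deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(8t)}$. This is Azuma's inequality: the choices for the next value of $\phi$ can be coupled by a transposition of positions, which changes at most two terms.

**Small correlation:** Given $\gamma'$, the inner product $\langle\gamma,\gamma'\rangle=\sum_lg_l\gamma'_{\phi(l)}$ has mean $(\sum_lg_l)^2/N\le4sM^2$. Its terms lie in $[0,H^2]$. So it is at most $5sM^2$ except with probability $2e^{-cs/K^4}$. In that event, $b\gamma$ and $b\gamma'$ have correlation $O(1/K)$.

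**No common periodicity:** We first show that, for $1/(4H)\le|\xi_1|\le1/2$ and every real $y$,
$$\sum_l\|\xi_1g_l+y\|_{\mathbb T}^2\ge cs/K^2.\tag{S7}$$
Take $d=\min(\lfloor M/4\rfloor,\lfloor1/(2|\xi_1|)\rfloor)$, so that $\|d\xi_1\|_{\mathbb T}\ge c/K$. For $l\le t/2$ we have $l+d\mu\le t_0$ and $g_{l+d\mu}=g_l+d$. Terms $l$ and $l+d\mu$ of (S7) therefore sum to at least $\|d\xi_1\|_{\mathbb T}^2/2$. Each term is used at most twice, which proves (S7).

Let $v_j=(\gamma_j,\gamma_j')$, and put $\Psi(\xi)=\sum_j\|\langle\xi,v_j\rangle\|_{\mathbb T}^2$ for $\xi\in[-1/2,1/2]^2$. Suppose $|\xi_1|\ge1/(4H)$, and condition on $\gamma'$. Then
$$\Psi(\xi)\ge\sum_l\|\xi_1g_l+\xi_2\gamma'_{\phi(l)}\|_{\mathbb T}^2.$$
Each $\phi(l)$ is uniform on $[N]$, so (S7) shows that the right side has mean at least $cs/K^2$. It is at least half this bound except with probability $2e^{-cs/K^4}$. The case $|\xi_2|\ge1/(4H)$ is symmetric.

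The function $\Psi$ is $O(sH)$-Lipschitz. A union bound over a net of mesh $s^{-3}$ shows that, except with probability $\exp(-s^{1-o(1)})$,
$$\Psi(\xi)\ge\log^2s\quad\text{whenever }\|\xi\|_\infty\ge1/(4H).\tag{S8}$$

**Local limit:** Assume (S8) and the correlation bound. Let $V=(b\gamma,b\gamma')$, with covariance matrix $\Sigma$. For $w\in G^2$, put $\nu=\Sigma^{-1}(w-\mathbb EV)$, so that $|\nu|=O(\sqrt{\log s}/\sigma)$. Fourier inversion gives
$$P(V=w)=\int_{[-1/2,1/2]^2}\Phi(\xi)\,d\xi,\qquad\Phi(\xi)=\mathbb E\,e^{(\nu+2\pi i\xi)^\top(V-w)}.$$
For $|\xi|\le(\log s)/\sigma$, expand the cumulant generating function to second order. The remainder is $O(H\log^3s/\sigma)=o(1)$, so
$$\Phi(\xi)=(1+o(1))\exp\big(-\tfrac12\nu^\top\Sigma\nu-2\pi^2\xi^\top\Sigma\xi\big).$$

For all other $\xi$ we have $\Psi(\xi)\ge\log^2s$. This follows from (S8), or from $\Psi(\xi)=\xi^\top\Sigma\xi/\omega$ when $\|\xi\|_\infty\le1/(4H)$. Tilting by $\nu$ keeps the bits independent and changes their parameters by $o(1)$. So (S1) gives $|\Phi(\xi)|\le\Phi(0)e^{-4\omega\log^2s}$ in this region, which is negligible against $\Phi(0)/\sigma^2$.

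Integrating shows that $P(V=w)$ is $1+o(1)$ times the Gaussian density with the same mean and covariance. The same calculation in one dimension, using (S7) with $y=0$, gives the corresponding statement for $f$ on $G$. In particular, $f\ge s^{-O(1)}$ there. Finally, on $G^2$ the joint Gaussian density differs from the product of its marginals by a factor $\exp(O((\log s)/K))=1+o(1)$. ∎

### B. Proof of Lemma S.7

Fix $\phi'$ and a prime $q\in[s^5,2s^5]$, and write $\tilde\gamma_l=\gamma_{\phi'(l)}$. For $l\le t_0-3\mu$,
$$g_l-g_{l+\mu}-g_{l+2\mu}+g_{l+3\mu}=0.$$
Consider the four positions $\phi'(l),\phi'(l+\mu),\phi'(l+2\mu),\phi'(l+3\mu)$. Changing the bits of $b$ there from $0110$ to $1001$ preserves $b\gamma'$, and changes $b\gamma$ by
$$w_l=\tilde\gamma_l-\tilde\gamma_{l+\mu}-\tilde\gamma_{l+2\mu}+\tilde\gamma_{l+3\mu}.$$

Split the indices $l$ into four classes according to $\lceil l/\mu\rceil\bmod4$. Within a class, the quadruples of positions are disjoint. Let $w^{(0)},\dots,w^{(3)}$ be the corresponding subvectors of $(w_l)$. Let $w^{(4)}$ be the restriction of $\gamma$ to the positions outside the support of $\gamma'$. Regard all five vectors modulo $q$. Call $\gamma$ *exceptional* if $a(w^{(j)})\le1/2+\eta$ for all five.

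**Exceptional vectors are rare:** By Lemma S.2(a), there are at most $s^{\eta s+o(s)}$ choices for $w^{(0)},\dots,w^{(3)}$. Together with the $o(s)$ entries $\tilde\gamma_l$ having $l\le3\mu$ or $l>t_0$, they determine $\tilde\gamma$ modulo $q$. They therefore determine $\tilde\gamma$, since $H<q$.

By Lemma S.2(c) and the multiplicity bound, $w^{(4)}$ has at most $s_0+\mu s^{\eta+o(1)}=o(s)$ non-zero entries. So it has $s^{o(s)}$ choices. In total, at most $s^{\eta s+o(s)}$ vectors are exceptional.

Any one vector arises from at most $\mu^t$ injections, out of at least $(N/e)^t$. Its probability is thus at most $s^{-(\kappa-\alpha)s+o(s)}$. This gives the probability bound in the lemma.

**Other vectors satisfy the inequality:** If $a(w^{(4)})>1/2+\eta$, condition on the bits in the support of $\gamma'$ and apply Lemma S.1.

Otherwise $a(w^{(j)})>1/2+\eta$ for some $j\le3$. Call a quadruple in class $j$ *live* if its bits are $0110$ or $1001$. Quadruples are live independently with probability $2\omega^2$. Condition on the set of live quadruples and on all bits outside them. This fixes $b\gamma'$, and each live quadruple takes its two patterns independently with equal probability. By Fourier inversion, the conditional probability that $b\gamma=x$ is at most
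$$\frac1q\sum_{\xi\in\mathbb F_q}\ \prod_{l\text{ live}}|\cos(\pi\xi w_l/q)|.$$

The terms with $\xi\in T(w^{(j)})$ contribute at most $s^{-1/2-\eta}$. For any other $\xi$, the inequality $|\cos\pi y|\le1-4\|y\|_{\mathbb T}^2$ shows that the product has expectation at most $e^{-8\omega^2\log^2s}$. Hence
$$F(x,y)\le s^{-1/2-\eta}f(y)+e^{-8\omega^2\log^2s}.$$
Since $f(y)\ge s^{-O(1)}$ on $G$, the second term is smaller than the first for large $s$. ∎
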